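# On the Decoder Memory of Block Codes over Symmetric Fading Channels with Rare Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-sensitive wireless links use codewords that last about as long as a fade, and their receivers have limited buffers. This article asks how much a decoder must remember to attain the smallest asymptotic probability of decoding failure in the rare-transition regime. The decoder knows the channel state, reads the outputs once, and may release the message in order as it goes. We find the exact memory threshold, optimized over all codes, for binary-input symmetric states that satisfy a degradation condition. The rate must lie between the extreme state capacities and differ from every state capacity.

For a Gilbert-Elliott channel with crossover probabilities $\varepsilon_{\mathtt g}<\varepsilon_{\mathtt b}<1/2$, the threshold is $1-x\,h(\varepsilon_{\mathtt g})$ bits per channel use, where $x$ is the fraction of time in the good state needed to support the rate. Random codes need one full bit. With antipodal signaling, Gaussian noise and nonzero fading gains, no memory linear in the block length is enough.

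## I. Introduction

A receiver that cannot yet decode must hold on to what it has heard, and on a mobile device this buffer is expensive. A designer would like to decode parts of a packet early and compress the rest. It is then useful to know how much can be saved without losing more packets.

Hamidi-Sepehr, Chamberland and Pfister [1], [2] studied random block codes in the *rare-transition regime*, where the expected number of state changes per codeword stays bounded as the block length $N$ grows. They obtained Gallager-type bounds [3] and exact failure probabilities that depend on the initial and final states. Their decoders have the whole received word at their disposal. This article asks whether that is necessary.

In the two neighboring regimes it is not. If the transition probabilities are fixed, or if the state never changes, the message can be sent in $\sqrt N$ separately coded pieces. The exponential bounds of [3] then show that $O(\sqrt N)$ bits of memory attain the limiting failure probability, away from the rates at which that limit jumps. With rare transitions, a good stretch anywhere in the block must compensate for a fade anywhere else, and separate pieces cannot do this.

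Receiver memory has been examined from several directions. Lee et al. [5] evaluate specific buffer compression schemes for hybrid ARQ. Haramaty, Lee and Viola [6] prove lower bounds for decoding codes of large dual distance. Gupta, Guruswami and Singhal [7], whose decoder model we adopt, show that constant-rate codes against adversarial errors need linear memory, without determining the constant.

The closest exact results concern Cover's relay problem [8]–[10]. There, a relay must describe its observation essentially without loss, because the destination has a second look at the same symbols. Our Lemma 3 is a statement of the same kind. In our setting, however, no symbol is observed twice, and any single state path can be served with $o(N)$ memory. The obstruction comes from the other paths that the code must be ready for.

We determine the exact threshold for symmetric states satisfying Assumption 1 below, both for the best code and for the random ensemble of [1] with uniform inputs. Outputs received in the best state can be decoded locally and stored as data. Outputs received in any other state must be stored essentially without loss, whatever the code. Releasing message bits early does not lower the peak requirement. We know of no earlier exact converse on decoder memory for a fading channel that applies to all codes.

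## II. Modeling and Memory Threshold

Logarithms are in base two, and $h$ is the binary entropy function. The state $S_n\in\{1,\dots,K\}$, with $K\ge2$, evolves independently of the input. Its transition matrix is $\mathbf I+\mathbf Q/N$, where $\mathbf Q$ is an irreducible generator. As $N\to\infty$, the rescaled state path converges in distribution to the continuous-time chain $S(t)$, $0\le t\le1$, with generator $\mathbf Q$.

In state $s$, the input $x\in\{\pm1\}$ passes through a memoryless output-symmetric channel $W_s$. After merging outputs with equal likelihood ratios, such a channel can be written as
$$W_s(dy|x)=(1+xy)\,q_s(dy),\tag{1}$$
where $q_s$ is a symmetric probability measure on $[-1,1]$. Its capacity is $C_s=\int(1+y)\log(1+y)\,q_s(dy)$. Let $H_s$ be the Shannon entropy of $q_s$, with $H_s=\infty$ if $q_s$ is not discrete.

Write $W\succ W'$ if, for some $\theta\in(0,1)$, the channel $W'$ can be simulated from the output of $W$ even after that output is erased with probability $\theta$. By Blackwell's criterion for degradation [11, Ch. 4], this is equivalent to
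$$\int(y-u)_+\,q'(dy)\le(1-\theta)\int(y-u)_+\,q(dy),\qquad 0\le u<1.\tag{2}$$
In particular, since $(y-u)_+\le(1-u)y_+$, the noiseless channel dominates in this sense every channel of capacity less than one.

**Assumption 1.** The capacities satisfy $C_1>\dots>C_K$. We have $W_1\succ W_s$ for all $s\ge2$, and $W_K$ is a degraded version of every $W_s$. The rate $R\in(C_K,C_1)$ differs from every $C_s$. The state is known causally at the receiver and is unknown at the transmitter.

A code maps a uniform message $M$ of $k=\lfloor NR\rfloor$ bits to a word in $\{\pm1\}^N$. A *decoder with $B$ bits of memory* is a sequence of measurable maps
$$(U_n,O_n)=f_n(U_{n-1},Y_n,S_n),$$
where $U_0$ is fixed and $U_n$ takes at most $2^B$ values. The binary string $O_n$, which may be empty, is appended to a write-only tape. Decoding succeeds if $O_1\cdots O_N=M$. The maps may depend on the code, and their complexity is unrestricted. Randomization does not help, because its outcome can be fixed.

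Fix any two states $c$ and $d$. As in [1], we track the boundary states through
$$P_e=\Pr(\text{failure},\,S_N=d\mid S_0=c).$$
Let $P_N^*(B)$ be the infimum of $P_e$ over all codes and all decoders with $B$ bits of memory. For a code with independent uniform symbols, let $P_N^{\rm rc}(B)$ be the ensemble average of the infimum over such decoders. The benchmark is the outage limit
$$F=\Pr\Big(\int_0^1C_{S(t)}\,dt<R,\ S(1)=d\ \Big|\ S(0)=c\Big).\tag{3}$$
The integral has no atom at $R$. Without jumps it equals $C_c$. Given a nonempty sequence of jumps, it is a nonconstant affine function of the jump times.

We recall two classical bounds, due to Shannon and Wolfowitz.

**Theorem 1** (see [4]). *Let $\gamma>0$.*

*(a) For $2^k$ independent codewords with a common law, the average failure probability under maximum-likelihood decoding is at most $\Pr(\imath\le k+\gamma)+2^{-\gamma}$, where $\imath$ is the information density of the input and output blocks.*

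*(b) Given the state sequence, any code and decoder for (1) succeed with probability at most $\Pr\big(\sum_n\log(1+X_nY_n)>k-\gamma\big)+2^{-\gamma}$.*

Whatever the codeword, the summands in (b) are independent, with means $C_{s_n}$ and bounded variances.

Let $\eta$ range over the probability vectors with $\sum_s\eta_sC_s=R$. These are the fractional state types on the outage boundary. Define
$$b^*(R)=\max_\eta\Big[\eta_1C_1+\sum_{s\ge2}\eta_sH_s\Big],\qquad b^{\rm rc}(R)=\max_\eta\sum_{s}\eta_sH_s,\tag{4}$$
with the convention $0\cdot\infty=0$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $0\le b<\infty$.*

1. *If $b>b^*(R)$, then $P_N^*(bN)\to F$. If $b<b^*(R)$, then $\liminf_N P_N^*(bN)>F$.*
2. *The same statements hold for $P_N^{\rm rc}$, with threshold $b^{\rm rc}(R)$.*

The proof occupies Sections III and IV. We first evaluate the thresholds for two channels.

**Corollary 1.** *Consider the Gilbert-Elliott channel with $0\le\varepsilon_{\mathtt g}<\varepsilon_{\mathtt b}<1/2$. Let $R=xC_{\mathtt g}+(1-x)C_{\mathtt b}$ with $0<x<1$. Then*
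$$b^*(R)=1-x\,h(\varepsilon_{\mathtt g})=R+(1-x)\,h(\varepsilon_{\mathtt b}),\qquad b^{\rm rc}(R)=1.$$

*Proof:* The measure $q_s$ is uniform on $\pm(1-2\varepsilon_s)$, so $H_s=1$. Condition (2) holds with $1-\theta=(1-2\varepsilon_{\mathtt b})/(1-2\varepsilon_{\mathtt g})$. The only feasible type is $(x,1-x)$. ∎

In this case, $F$ is the mass that the Bessel-type occupation law of [1, Lemma 2] assigns to $[0,x)$.

**Corollary 2.** *Suppose the output in state $s$ is $g_sX_n$ plus standard Gaussian noise, where $g_1>\dots>g_K>0$. Let the rate and the state information be as in Assumption 1. Then $\liminf_NP_N^*(bN)>F$ for every finite $b$.*

*Proof:* See Appendix D. ∎

## III. Derivation of a Sufficient Memory Size

### A. Output Deficiency

Let $Y$ be a block of outputs under fixed states $s_i$. Let $Z$ be side information that is conditionally independent of $Y$ given the inputs. Define the *deficiency*
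$$\Delta(Y|Z)=\mathbb E\,D\big(P_{Y|Z}\,\big\|\,\textstyle\bigotimes_iq_{s_i}\big).$$
It is finite, because the densities in (1) are bounded. For another block $Y'$ and a function $V$ of the message, the chain rule gives
$$\Delta(Y,Y'|Z)=\Delta(Y|Z)+\Delta(Y'|Z,Y),\tag{5}$$
$$\Delta(Y|Z,V)=\Delta(Y|Z)+I(V;Y|Z)\le\Delta(Y|Z)+H(V|Z),\tag{6}$$
$$I(M;Y)=\textstyle\sum_iC_{s_i}-\Delta(Y).\tag{7}$$
The equality in (6) holds for any additional side information, so conditioning can only increase deficiency. By (7), a code operating near capacity has small deficiency, as is well known [12].

**Lemma 1.** *Let $W\succ W'$ with parameter $\theta$. Let $G$ and $Y$ be the outputs of $W$ and $W'$ on a random input $X\in\{\pm1\}^n$, with noise independent of $(X,Z)$. Write $Y_{-i}$ for $Y$ without its $i$th entry. Then*

*(a) $\Delta(Y|Z)\le(1-\theta)\,\Delta(G|Z)$;*

*(b) $\sum_i\mathbb E\big[\mathbb E[X_i|Z,Y_{-i}]^2\big]\le\kappa\,\Delta(G|Z)$, where $\kappa$ depends only on $W$ and $\theta$.*

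*Proof:* See Appendix A. ∎

A *quantizer* $y\mapsto[y]$ is a symmetric partition of $[-1,1]$ into finitely many intervals, whose interior endpoints are not atoms of any $q_s$. Let $\hat C_s\le C_s$ and $\hat H_s\le H_s$ be the capacity and output entropy after quantization. Along nested quantizers with vanishing mesh, they converge to $C_s$ and $H_s$.

### B. A Concatenated Scheme

**Proposition 1.** *Under Assumption 1, if $b>b^*(R)$, then $\limsup_NP_N^*(bN)\le F$. If $b>b^{\rm rc}(R)$, then $\limsup_NP_N^{\rm rc}(bN)\le F$.*

*Proof:* Fix $\delta>0$ with $R+6\delta<C_1$, and a quantizer with $\hat C_s\ge C_s-\delta$ for all $s$.

*Inner code.* For a large constant $n$, the coding theorem provides a length-$n$ code with at most $2^{nC_1}$ words such that
$$I(\Lambda;\hat\Lambda)\ge n(C_1-2\delta).$$
Here $\Lambda$ is a uniform codeword index, and $\hat\Lambda$ is its estimate from the quantized outputs of $W_1$. By (7), the deficiency in state 1 is at most $2n\delta$. By Lemma 1(a) and data processing, the same holds for the quantized outputs in every other state. Hence $I(\Lambda;[Y])\ge n(C_s-3\delta)$ in state $s$.

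*Records.* The record of an inner word received in state 1 is $\hat\Lambda$. In state $s\ge2$, the record is $[Y]$ if $-\sum_i\log q_s([Y_i])\le n(\hat H_s+\delta)$, and an erasure symbol otherwise. By symmetry, the erasure event is independent of $\Lambda$, and for large $n$ it has probability at most $\delta$.

Thus a record in state $s$ carries at least $n(C_s-4\delta)$ bits of information about $\Lambda$. It occupies at most $n(C_1+2\delta)$ bits if $s=1$, and at most $n(H_s+2\delta)$ bits otherwise.

*Outer code and decoder.* Assign to each message $L=\lfloor N/n\rfloor$ independent uniform indices. The decoder gives the $l$th inner word an effective state $\hat s_l$, and tracks the nondecreasing quantity
$$\Psi_l=\sum_{i\le l}C_{\hat s_i}+(L-l)C_K.$$
If $\Psi_{l-1}<L(R+5\delta)$, then $\hat s_l$ is the true state at the start of the word. Otherwise $\hat s_l=K$, and the decoder degrades the outputs to $W_K$.

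The decoder stores the list of transitions. It also stores the record, under the effective state, of every inner word that contains no transition. It gives up if its memory overflows. At time $N$ it applies maximum-likelihood decoding to the records.

*Analysis.* Consider a state sequence with at most $\log N$ transitions and mean capacity at least $R+6\delta$. For large $N$, the threshold on $\Psi_l$ is reached, and so $\Psi_L/L=R+5\delta+O(1/N)$. The memory used is therefore at most
$$N\big(b^*(\Psi_L/L)+2\delta\big)+O(\log^2N).$$
When $b^*$ is finite, it is piecewise linear and continuous. For small $\delta$ and large $N$, this amount is thus below $bN$.

The information densities of the records are independent and bounded, with total mean at least $N(R+\delta)-O(\log N)$. By Theorem 1(a) and Chebyshev's inequality, the failure probability vanishes uniformly over these sequences. More than $\log N$ transitions occur with vanishing probability. Fixing the random choices and letting $\delta\to0$ proves the first claim.

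For the second claim, take all of $\{\pm1\}^n$ as the inner code, and form records in state 1 as in the other states. The resulting ensemble has independent uniform symbols. ∎

## IV. Derivation of the Necessary Memory Size

### A. State Sequences on the Outage Boundary

Say that a sequence of codes and decoders *attains the outage limit* if $P_e\to F$. The sequence may be defined along a subsequence of block lengths.

**Lemma 2.** *Under Assumption 1, $P_e\ge F-o(1)$ uniformly over all codes and decoders.*

*Suppose further that a sequence attains the outage limit. Let $\sigma:[0,1]\to\{1,\dots,K\}$ be a step function with $\int_0^1C_{\sigma(t)}dt=R$. Then there are state sequences that differ from $(\sigma(n/N))_{n\le N}$ in $o(N)$ positions, and on which the conditional failure probability tends to zero.*

*Proof:* See Appendix B. ∎

Together with Proposition 1, the first statement proves the convergence claims of Theorem 2.

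We treat the two converses together by choosing a reference channel $W_*$. It is $W_1$ for part 1, and the noiseless channel for part 2. Call a state $s$ *soft* if $W_*\succ W_s$. Every state $s\ge2$ is soft. State 1 is soft only in part 2, and there only if $C_1<1$; note that $C_1=1$ implies $H_1=C_1$. Put $w_s=\hat H_s$ for soft states, and $w_s=C_s$ otherwise.

Let $b$ be below the relevant threshold in (4). We can then choose a feasible type $\eta$, a quantizer, a rational $t\in(0,1)$ and $\delta\in(0,R)$ such that
$$t\sum_s\eta_sw_s>b+2\delta.$$

Divide the block into $m$ consecutive *cells* of length $N/m+O(1)$, where $r=tm$ is an integer. A *pattern* $a=(a_1,\dots,a_r)$ assigns a state to each of the first $r$ cells. Define
$$C(a)=\frac1m\sum_{j\le r}C_{a_j},\qquad w(a)=\frac1m\sum_{j\le r}w_{a_j}.$$
Choose a pattern $a^\circ$ whose type is within $O(1/m)$ of $\eta$, so that $C(a^\circ)=tR+O(1/m)$. Fix $m$ so large that every pattern $a$ that differs from $a^\circ$ in at most two cells satisfies
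$$(1-t)C_K<R-C(a)<(1-t)C_1,\qquad C(a)+\tfrac1m<R,\qquad w(a)>b+2\delta.\tag{8}$$
All these choices remain fixed as $N\to\infty$.

Let $Y^a$ denote the outputs of the first $r$ cells under pattern $a$. In this section, $Y^a_j$ is the part in cell $j$, and $Y^a_{-j}$ is the rest.

Suppose that a sequence of codes and decoders attains the outage limit. By (8), each of these patterns extends to a step function $\sigma$ of mean capacity exactly $R$. Let $Y'$ be the outputs of the remaining cells under $\sigma$.

Run the decoder on the state sequence provided by Lemma 2. Let $J$ be the set of $o(N)$ positions where that sequence differs from $\sigma$. Outside $J$, feed the decoder the symbols of $(Y^a,Y')$. On $J$, generate its observations from the inputs $X_J$ and independent randomness. Fix that randomness at a value for which the failure probability is no larger than its average, and hence still vanishes.

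Let $T$ consist of the memory and the tape after $r$ cells. Then $T$ is a function of $(Y^a,X_J)$, and the final decision is a function of $(T,Y',X_J)$.

**Proposition 2.** *If the outage limit is attained and $a$ differs from $a^\circ$ in at most two cells, then*
$$\Delta(Y^a)+I(M;Y^a,X_J\mid T)=o(N).\tag{9}$$

*Proof:* The variables $T$ and $Y'$ are independent given $M$. Fano's inequality and (7) give
$$NR-o(N)\le I(M;T)+I(M;Y')+|J|\le I(M;T)+N\big(R-C(a)\big)+o(N).$$
On the other hand,
$$I(M;T)+I(M;Y^a,X_J|T)=I(M;Y^a,X_J)\le NC(a)-\Delta(Y^a)+o(N).$$
Combining the two inequalities yields (9). ∎

Let $G_j$ be a fresh output of $W_*$ on cell $j$. The rest of the argument uses the following property:
$$\Delta(G_j|Y^a_{-j})=o(N)\quad\text{for all $j\le r$ and all $a$ within one cell of $a^\circ$.}\tag{10}$$
When $W_*=W_1$, it follows from (5) and (9), applied to the pattern obtained by setting $a_j=1$. Random codes are treated in Section IV-D.

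### B. What the Decoder Must Hold

The next lemma concerns a code that would also make full use of a better channel. For such a code, every nearly sufficient statistic essentially contains the received word.

**Lemma 3.** *In the setting of Lemma 1, let $W'$ be one of the channels $W_s$, and let $T$ be a discrete function of $(Y,Z)$. Suppose that $\Delta(G|Z)=o(n)$ and $I(X;Y,Z|T)=o(n)$ as $n\to\infty$. Then $H([Y]\mid T)=o(n)$ for every fixed quantizer.*

*Proof:* See Appendix C. ∎

A decoder with too little memory is therefore forced to write on its tape early. Let $V$ denote the first $\lfloor\delta N\rfloor$ bits of $M$.

**Proposition 3.** *Suppose that decoders with $bN$ bits of memory attain the outage limit and that (10) holds. Then $H(V|Y^a)=o(N)$ for every pattern $a$ within one cell of $a^\circ$.*

*Proof:* Write $Y=Y^a$, and let $\hat Y$ collect the quantized outputs of the cells in soft states. Apply Lemma 3 to each such cell $j$, with $Z=(Y_{-j},X_J)$. Its hypotheses follow from (6), (9) and (10). We obtain $H(\hat Y|T)=o(N)$.

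Below, $P(\cdot|\cdot)$ denotes a conditional probability mass function evaluated at the random outcome. Bayes' rule and the inequality $P(T|M)P(\hat Y|T,M)\le P(\hat Y|M)$ give
$$-\log P(T)\ge\log\frac{P(M|T)}{P(M)}-\log P(\hat Y|M)+\log P(\hat Y|T,M).\tag{11}$$

Let $p$ be the density of $Y$ with respect to the product of the measures $q_s$. The first term on the right of (11) equals
$$\log p(Y|M)-\log p(Y)+\log\frac{P(M|Y,X_J)}{P(M|Y)}-\log\frac{P(M|Y,X_J)}{P(M|T)}.$$
By the law of large numbers, $\log p(Y|M)=NC(a)+o(N)$ in probability. The other three logarithms have means $\Delta(Y)$, $I(M;X_J|Y)$ and $I(M;Y,X_J|T)$, which are all $o(N)$. Each of them is a variable $\xi$ with $\mathbb E\,2^{-\xi}\le1$, so its negative part has mean at most $\log e$. All three are therefore $o(N)$ in probability.

The second term in (11), namely $-\log P(\hat Y|M)$, is a sum of independent bounded variables. A symbol in state $s$ contributes mean $\hat H_s-\hat C_s\ge\hat H_s-C_s$. The third term is nonpositive and has mean $-H(\hat Y|T,M)=-o(N)$.

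Altogether, $-\log P(T)\ge Nw(a)-o(N)$ in probability. By (8),
$$\Pr\big(P(T)\le2^{-N(b+2\delta)}\big)\to1.$$
At most $2^{N(b+\delta)+1}$ values of $T$ have a tape of length at most $\delta N$. Hence the tape is longer than $\delta N$ with probability tending to one.

When decoding succeeds, the tape is a prefix of $M$. Thus $T$ determines $V$ with vanishing error probability. Fano's inequality gives $H(V|Y)\le H(V|T)+|J|=o(N)$. ∎

### C. The Limits of Early Release

We now show that the same message bits cannot be available early on all of these patterns. The argument is in the spirit of the common information theorem of Gács and Körner [13].

**Proposition 4.** *No sequence of codes satisfying (10) attains the outage limit with $bN$ bits of decoder memory.*

*Proof:* Suppose otherwise, and write $Y=Y^{a^\circ}$. Fix a cell $j\le r$, and let $\tilde Y_j$ be a fresh output of $W_2$ on that cell. By Proposition 3, $H(V|Y_{-j},\tilde Y_j)=o(N)$. Since $W_*\succ W_2$, Lemma 1(a), (6) and (10) give
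$$\begin{aligned}H(V|Y_{-j})-o(N)&=I(V;\tilde Y_j|Y_{-j})\le\Delta(\tilde Y_j|Y_{-j},V)\\&\le(1-\theta)\,\Delta(G_j|Y_{-j},V)\\&\le(1-\theta)\,H(V|Y_{-j})+o(N).\end{aligned}$$
Hence $H(V|Y_{-j})=o(N)$ for every $j$.

So no single cell is needed to recover $V$. But the cells are nearly independent. By (5), (6) and (9),
$$I(V;Y)\le\Delta(Y|V)\le\sum_{j\le r}\Delta(Y_j|Y_{-j},V)\le\sum_{j\le r}\big[\Delta(Y)+H(V|Y_{-j})\big]=o(N).$$
It follows that $\lfloor\delta N\rfloor=I(V;Y)+H(V|Y)=o(N)$, which is a contradiction. ∎

For $W_*=W_1$, property (10) holds whenever the outage limit is attained. Hence no subsequence attains it with $bN$ bits of memory. With Lemma 2, this gives $\liminf_NP_N^*(bN)>F$ and completes part 1 of Theorem 2.

### D. Random Codes

Now let $W_*$ be noiseless. Fix $a$ and $j$ as in (10), and put $Y^+=(G_j,Y^a_{-j})$. These outputs have total capacity $NC^++O(1)$, where $0<C^+\le C(a)+1/m<R$.

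For small $\zeta>0$, split the message as $M=(M',M'')$, where $M'$ has $\lfloor N(C^+-\zeta)\rfloor$ bits. Given $M''$, the codewords form a random code below the capacity of these outputs. Theorem 1(a) and Fano's inequality give, on average over the ensemble,
$$\mathbb E\,I(M;Y^+)\ge\mathbb E\,I(M';Y^+|M'')\ge N(C^+-\zeta)-o(N).$$
Since $\zeta$ is arbitrary, (7) gives $\mathbb E\,\Delta(Y^+)=o(N)$.

Suppose that $P_N^{\rm rc}(bN)\to F$ along a subsequence. Every code has $P_e\ge F-o(1)$, and there are finitely many pairs $(a,j)$. By Markov's inequality and (5), we can select codes and decoders that both attain the outage limit and satisfy (10). This contradicts Proposition 4 and completes the proof of Theorem 2. ∎

## V. Numerical Results

We evaluate Corollary 1 for the crossover probabilities used in [1], namely $\varepsilon_{\mathtt g}=0.01$ and $\varepsilon_{\mathtt b}=0.1$. The capacities are $C_{\mathtt g}=0.919$ and $C_{\mathtt b}=0.531$. Rates and memory sizes are in bits per channel use.

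| Rate $R$ | Good-state fraction $x$ | Best code, $b^*$ | Random code, $b^{\rm rc}$ |
|---|---|---|---|
| 0.55 | 0.049 | 0.996 | 1 |
| 0.65 | 0.307 | 0.975 | 1 |
| 0.75 | 0.564 | 0.954 | 1 |
| 0.85 | 0.822 | 0.934 | 1 |

Below $C_{\mathtt b}$, short codes designed for the bad state achieve vanishing failure probability with $o(N)$ memory. As the rate crosses $C_{\mathtt b}$, the threshold jumps from zero to one, and it then decreases as the rate grows.

Between the two capacities, no code that attains the outage limit saves more than about 8% of the received word. The thresholds do not depend on the transition rates or on the boundary states, although $F$ depends on both.

## VI. Conclusion

We found the exact amount of decoder memory per channel use needed to attain the outage limit of a rare-transition channel, for symmetric states satisfying Assumption 1 and one-pass decoders with in-order output. On the Gilbert-Elliott channel with $0<\varepsilon_{\mathtt g}<\varepsilon_{\mathtt b}<1/2$, this memory exceeds the message length, and random codes need strictly more than concatenated ones.

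We have not determined how large the excess failure probability is below the threshold. States that violate the degradation condition, and decoders that release bits out of order, also remain open.

## References

[1] F. Hamidi-Sepehr, J.-F. Chamberland, and H. D. Pfister, "On the performance of random block codes over finite-state fading channels," arXiv:1202.0813, 2012.

[2] F. Hamidi-Sepehr, J.-F. Chamberland, and H. D. Pfister, "On the performance of short block codes over finite-state channels in the rare-transition regime," arXiv:1403.7232, 2014.

[3] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[5] W. Lee, O. Simeone, J. Kang, S. Rangan, and P. Popovski, "HARQ buffer management: An information-theoretic view," arXiv:1501.06166, 2015.

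[6] E. Haramaty, C. H. Lee, and E. Viola, "Bounded independence plus noise fools products," in *Proc. Computational Complexity Conference*, 2017.

[7] M. Gupta, V. Guruswami, and M. Singhal, "Tight bounds for stream decodable error-correcting codes," arXiv:2407.06446, 2024.

[8] X. Wu, L. P. Barnes, and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[9] J. Liu, "Minoration via mixed volumes and Cover's problem for general channels," arXiv:2012.14521, 2020.

[10] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, 2022.

[11] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[12] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

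[13] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

[14] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

## VII. Appendix

### A. Proof of Lemma 1

We use the interpolation behind the area theorem [14]. Let $A_p$ contain each index independently with probability $p$. Put $\phi(p)=\mathbb E\,\Delta(G_{A_p}|Z)$, where the expectation is over $A_p$. Then $\phi(0)=0$ and $\phi(1)=\Delta(G|Z)$. By (5),
$$\phi'(p)=\sum_i\mathbb E\,\Delta\big(G_i\,\big|\,Z,G_{A_p\setminus\{i\}}\big).$$
This derivative is nonnegative. It is also nondecreasing, because conditioning increases deficiency. Therefore
$$\phi(1-\theta)\le(1-\theta)\phi(1),\qquad\phi'(1-\theta)\le\phi(1)/\theta.$$

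Both claims depend only on the separate laws of $(X,Z,G)$ and $(X,Z,Y)$. We may thus generate $Y$ symbol by symbol from $G$ erased outside $A_{1-\theta}$. This operation maps the reference measure $q$ of $W$ to that of $W'$, since both are output laws for a uniform input. Data processing gives $\Delta(Y|Z)\le\phi(1-\theta)$, which proves (a).

Data processing also gives $\sum_i\Delta(G_i|Z,Y_{-i})\le\phi'(1-\theta)$. Let $\mu_i=\mathbb E[X_i|Z,Y_{-i}]$. Given $(Z,Y_{-i})$, the law of $G_i$ is $(1+\mu_iy)\,q(dy)$. By Pinsker's inequality,
$$\Delta(G_i|Z,Y_{-i})\ge\frac{\big(\int|y|\,q(dy)\big)^2}{2\ln2}\,\mathbb E\mu_i^2.$$
The integral is positive whenever $W$ has positive capacity. This is to be understood as a hypothesis of (b), and it holds for both channels to which we apply the lemma, $W_1$ and the noiseless channel. Summing over $i$ proves (b). ∎

### B. Proof of Lemma 2

Let $e(\underline s)$ be the failure probability given the state sequence $\underline s$, and let $\bar C=\frac1N\sum_nC_{S_n}$. Fix $\zeta>0$. By Theorem 1(b) and Chebyshev's inequality, $e\to1$ on $\{\bar C\le R-\zeta\}$, uniformly over codes and decoders. The limit law of $\bar C$ has no atom at $R$, so
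$$P_e=F+\mathbb E\big[e(\underline S)\,\mathbf 1\{\bar C>R,\ S_N=d\}\ \big|\ S_0=c\big]+o(1).$$
This proves the first claim. It also shows that the expectation vanishes when the outage limit is attained.

Let $\mathcal E_\zeta$ be the event that $\bar C>R$, $S_N=d$, and the state sequence differs from $\sigma$ in fewer than $\zeta N$ positions. We show that its probability stays bounded away from zero.

Since $R<C_1$, we can set $\sigma$ to 1 on a short interval and so raise its mean capacity strictly above $R$. Since $\mathbf Q$ is irreducible, we can then insert much shorter connecting pieces so that the path starts at $c$, ends at $d$, and uses only jumps of positive rate. Paths with the same jumps at nearby times have positive probability under the limiting chain. Convergence in distribution gives $\liminf_N\Pr(\mathcal E_\zeta|S_0=c)>0$.

Consequently, the minimum of $e$ over $\mathcal E_\zeta$ tends to zero for each fixed $\zeta$. Letting $\zeta\to0$ slowly with $N$ gives the required sequences. ∎

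### C. Proof of Lemma 3

We first reveal a few inputs, a device known as pinning [15]. Let $I_0=I(X;Y,Z|T)$ and $\ell=\lceil\sqrt{n(I_0+1)}\,\rceil$. Then $\ell=o(n)$ and $I_0/\ell=o(1)$.

Starting from $A=\emptyset$, repeatedly add to $A$ an index that maximizes $I(X_i;Y,Z|T,X_A)$. By the chain rule, the first $\ell$ maxima sum to at most $I_0$. Hence some set $A$ with $|A|<\ell$ satisfies
$$I(X_i;Y,Z\mid T,X_A)\le I_0/\ell\quad\text{for every }i.\tag{12}$$

Define
$$\mu_i=\mathbb E[X_i|Z,X_A,Y_{-i}],\qquad\nu_i=\mathbb E[X_i|Z,X_A,Y],\qquad\tau_i=\mathbb E[X_i|T,X_A].$$
By (6), $\Delta(G|Z,X_A)=o(n)$. Lemma 1(b) therefore gives $\sum_i\mathbb E\mu_i^2=o(n)$.

By Bayes' rule, $\nu_i=(\mu_i+Y_i)/(1+\mu_iY_i)$, where the denominator is positive almost surely. Thus
$$|\nu_i-Y_i|=\frac{|\mu_i|\,(1-Y_i^2)}{1+\mu_iY_i}\le2|\mu_i|.$$
Since $T$ is a function of $(Y,Z)$, Pinsker's inequality and (12) give $\mathbb E(\nu_i-\tau_i)^2\le(2\ln2)I_0/\ell$. Combining these estimates,
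$$\sum_i\mathbb E(Y_i-\tau_i)^2=o(n).$$

Fix $\zeta>0$. If $[Y_i]\ne[\tau_i]$, then either $|Y_i-\tau_i|\ge\zeta$, or $Y_i$ is within $\zeta$ of an interior endpoint of the quantizer. The law of $Y_i$ is at most $2q_s$, and these endpoints are not atoms. So the probability of the second event tends to zero with $\zeta$, uniformly in $i$ and $n$.

It follows that $\frac1n\sum_i\Pr([Y_i]\ne[\tau_i])\to0$. Applying Fano's inequality to each symbol and using the concavity of $h$, we obtain $H([Y]\mid T,X_A)=o(n)$. Removing $X_A$ from the conditioning adds at most $\ell=o(n)$ bits. ∎

### D. Proof of Corollary 2

Let $\varphi$ be the standard normal density. For gain $g>0$, the reduced output is $y=\tanh(gz)$, where $z$ is the received value. Its law has no atoms, so every $H_s$ is infinite and $b^*(R)=\infty$. It remains to verify the ordering in Assumption 1.

For $0\le u<1$, put $\lambda=\operatorname{artanh}u$. Then
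$$\int(y-u)_+\,q(dy)=\frac12\int_{\lambda/g}^\infty\big[(1-u)\varphi(z-g)-(1+u)\varphi(z+g)\big]dz.$$
This expression tends to zero as $g\to0$, and its derivative in $g$ is $(1-u)\varphi(\lambda/g-g)$. Hence it equals
$$\sqrt{1-u^2}\int_0^g e^{-\lambda^2/(2v^2)}\varphi(v)\,dv.$$

The exponential factor is nondecreasing in $v$. For gains $g'<g$, condition (2) therefore holds with
$$1-\theta=\frac{\int_0^{g'}\varphi(v)\,dv}{\int_0^g\varphi(v)\,dv}<1.$$
Thus $W_s\succ W_{s'}$ whenever $s<s'$, and Theorem 2 applies. ∎
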